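# Distillable Entanglement as the Limit of Quantum Key Repeaters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some quantum states yield far more secret key than pure entanglement. We ask how much of this advantage survives when key is relayed through untrusted stations. The links are independent copies of arbitrary finite-dimensional states, and the nodes may use any local operations and two-way classical communication. For a chain of $L\ge2$ identical links, we prove that the key rate lies between $E_D$ and $E_D+(E_C-E_D)/L$, where $E_D$ and $E_C$ are the distillable entanglement and entanglement cost of one link. The long-distance key rate is therefore exactly the distillable entanglement. For a single station, we bound the rate by the joint distillable entanglement of the two links, taken between the station and both endpoints. This answers the two-way form of a question of Christandl and Ferrara. The single-station rate is also at most the mean logarithmic negativity of the links, with a strong converse.

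---

Quantum key distribution over long distances needs intermediate stations, and its users would prefer not to trust them. The quantum repeater meets both demands [1]. Neighbouring nodes distil Einstein-Podolsky-Rosen (EPR) pairs from their noisy link, the stations swap these pairs, and the endpoints measure them. If every link is in the state $\rho$, this produces key at the rate $E_D(\rho)$, the distillable entanglement, however long the chain is.

Over a single link one can do better. The distillable key $K_D$ may exceed $E_D$, and it can be positive for states with positive partial transpose (PPT), from which no EPR pairs can be distilled [2]. Bäuml, Christandl, Horodecki and Winter introduced the quantum key repeater to study whether this surplus can be relayed [3]. They proved several upper bounds for one station and found PPT states with almost one bit of key but almost no repeatable key. They also speculated that only distillable entanglement is transitive.

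Christandl and Ferrara supported this view by bounding the one-way repeater rate by the joint one-way distillable entanglement of the links [4]. Their result requires key-correlated states, one of which becomes separable when its key is measured. They asked whether it extends to all states and to two-way communication. Ref. [5] dropped the separability assumption at the price of an additional term.

Recently, building on the work that refuted the PPT-squared conjecture [6], Blakaj, Theurer and Horodecki proved that the repeater rate vanishes whenever the two links are jointly undistillable [7]. He obtained the PPT case independently [8], and Das, Bäuml and Horodecki treated PPT channels and networks [9]. These zero-rate theorems do not cover links with positive distillable entanglement, which are the links on which ordinary repeaters operate.

In this work we bound the repeated key by distillable entanglement for all finite-dimensional link states and unrestricted classical communication. For identical links, we prove the speculation of Ref. [3] exactly in the limit of a long chain. For one station with mirror-symmetric links, we prove it up to a factor of two.

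## Results

*The Key Rate of a Repeater Chain*

Alice and Bob are joined by $L$ links and $L-1$ stations. Link $j$ supplies $n$ copies of a state $\rho_j$. All nodes take part in a protocol of local operations and classical communication (LOCC), after which the stations' systems go to the eavesdropper. The key repeater rate $K(\rho_1,\dots,\rho_L)$ is the largest number of private bits per copy that Alice and Bob can obtain as $n\to\infty$. For $L=2$ it is the rate $K_{A\leftrightarrow C\leftrightarrow B}$ of Ref. [3], and the station is called Charlie. Formal definitions are in Supplementary Note 1.

*Long Chains Relay Only Distillable Entanglement*

Our main result is that, for every $L\geq2$ and all link states,
$$
K(\rho_1,\dots,\rho_L)\le\frac1L\Big(E_C(\rho_1)+\sum_{j=2}^LE_D(\rho_j)\Big).\tag{1}
$$
Ref. [3] proved the case $L=2$ for protocols in which Alice sends no messages. Writing $K_L(\rho)$ for the rate of $L$ identical links, we obtain
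$$
E_D(\rho)\le K_L(\rho)\le E_D(\rho)+\frac{E_C(\rho)-E_D(\rho)}{L},
\qquad\lim_{L\to\infty}K_L(\rho)=E_D(\rho).\tag{2}
$$

The proof turns a key protocol into one distillation protocol for each link. Two parties who share only link $j$ can simulate the whole chain by preparing the other links themselves. They then hold every purifying system except that of link $j$. To turn the key into EPR pairs, they move Alice's system across the link by state merging [10] and recover entanglement afterwards by hashing. The loss is a conditional mutual information, as in state redistribution [11]. Summed over the links, these losses telescope, so their total does not grow with $L$. See Supplementary Notes 2 and 3.

*Bounding the Rate of a Single Station*

For short chains the term $E_C/L$ may be large. Our second bound has no such term. For all states $\rho_{AC_A}$ and $\tilde\rho_{C_BB}$,
$$
K(\rho,\tilde\rho)\le E_D^{AB:C}(\rho\otimes\tilde\rho),\tag{3}
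$$
where Alice and Bob jointly distil with Charlie. This is the two-way inequality asked for in Ref. [4]. The zero-rate conclusion of Ref. [7] is the case in which its right-hand side vanishes. If the links are mirror images, meaning that Charlie holds the same half of $\rho$ in both, then
$$
E_D(\rho)\le K(\rho,\tilde\rho)\le 2E_D(\rho).\tag{4}
$$

Here each link is used to simulate the protocol separately, and Charlie fuses the two simulations with a filter. The filter rarely succeeds. If it is applied weakly, however, a failure leaves each link unchanged to first order, so the links can be used again. Such recycling is familiar from port-based teleportation [12], and Ref. [13] contains a related reduction from channel capacities to state distillation. Supplementary Note 4 gives a proof that relies on neither.

*A Computable Bound*

Let $\Gamma$ denote the partial transpose and $E_N(\rho)=\log\|\rho^\Gamma\|_1$ the logarithmic negativity. For all states,
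$$
K(\rho,\tilde\rho)\le\tfrac12E_N(\rho)+\tfrac12E_N(\tilde\rho).\tag{5}
$$
Above this rate, the fidelity with any private state decays exponentially in $n$. The bound is half of what follows from (3) and $E_D\le E_N$, and it is attained when both links are EPR pairs.

The proof, in Supplementary Note 5, uses the matrix geometric mean. Its use for privacy tests on a family of zero-key states is due to Gao, as reported and developed in Ref. [14]. We adapt that argument to arbitrary links by pairing $\rho$ with $|\rho^\Gamma|^\Gamma$.

## Discussion

Equation (2) gives distillable entanglement a cryptographic meaning: it is the key rate that a link can sustain over arbitrarily many untrusted hops. For links of local dimension $d$, no protocol beats distillation and swapping by more than $(\log d)/L$ bits per copy.

The bounds are also effective in small dimensions. Ref. [3] left open whether repeating reduces the key of the experimentally realised private bit with a two-qubit swap shield [15], and the one-way bound evaluated in Ref. [4] exceeds one bit for this state. By (5), its rate falls from one bit to at most $\log\frac32\approx0.585$, even with collective operations and two-way communication.

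Neither of (3) and (5) is always the stronger. For EPR pairs (5) is better. For mirror-symmetric undistillable links with non-positive partial transpose [16], (3) is better.

We have not determined whether $K_L(\rho)$ can exceed $E_D(\rho)$ at some finite $L\ge2$. We also leave open the best constant in front of the right-hand side of (3), which lies between $\frac12$ and $1$.

## References

1. H.-J. Briegel, W. Dür, J. I. Cirac and P. Zoller, Phys. Rev. Lett. **81**, 5932 (1998).
2. K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim, Phys. Rev. Lett. **94**, 160502 (2005); IEEE Trans. Inf. Theory **55**, 1898 (2009).
3. S. Bäuml, M. Christandl, K. Horodecki and A. Winter, *Limitations on quantum key repeaters*, Nat. Commun. **6**, 6908 (2015).
4. M. Christandl and R. Ferrara, *Private states, quantum data hiding, and the swapping of perfect secrecy*, Phys. Rev. Lett. **119**, 220506 (2017).
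5. L. Sikorski, K. Horodecki and Ł. Pawela, arXiv:2206.00993.
6. OpenAI, *Entanglement with zero distillable secret key in local dimension ten*, preprint, github.com/openai/math (2026).
7. V. Blakaj, T. Theurer and K. Horodecki, *Secret key cannot be repeated through jointly undistillable states*, arXiv:2611.37916.
8. Z. He, *Arbitrarily large link key, zero repeater key: two PPT barriers in quantum networks*, doi:10.5281/zenodo.23200366 (2026).
9. S. Das, S. Bäuml and K. Horodecki, *The composition of any two PPT channels is key breaking*, arXiv:2612.02372.
10. M. Horodecki, J. Oppenheim and A. Winter, Commun. Math. Phys. **269**, 107 (2007).
11. I. Devetak and J. Yard, Phys. Rev. Lett. **100**, 230501 (2008).
12. S. Strelchuk, M. Horodecki and J. Oppenheim, Phys. Rev. Lett. **110**, 010505 (2013).
13. *Two-way assisted quantum and secret-key capacities from bipartite state distillation*, arXiv:2612.25102.
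14. V. Blakaj, K. Horodecki, S. Poszwa, T. Theurer and M. Winczewski, *NPT states with zero distillable secret key and the relative entropy of secrecy*, arXiv:2611.37775, Sections 2 and 5.
15. K. Dobek, M. Karpiński, R. Demkowicz-Dobrzański, K. Banaszek and P. Horodecki, Phys. Rev. Lett. **106**, 030501 (2011).
16. I. Faisal, arXiv:2611.34921.
17. I. Devetak and A. Winter, Proc. R. Soc. A **461**, 207 (2005).
18. M. Horodecki and P. Horodecki, Phys. Rev. A **59**, 4206 (1999).
19. P. Hayden, M. Horodecki and B. Terhal, J. Phys. A **34**, 6891 (2001).
20. A. Winter, Commun. Math. Phys. **347**, 291 (2016).
21. R. Bhatia, *Positive Definite Matrices* (Princeton, 2007), Chapter 4.
22. T. Ando, *Geometric mean and norm Schwarz inequality*, Ann. Funct. Anal. **7**, 1 (2016).

## Supplementary Note 1

### Definitions

All systems are finite-dimensional and logarithms are binary. We write $H$ for the von Neumann entropy, $\Psi$ for an EPR pair, and $\alpha\approx_\epsilon\beta$ for $\|\alpha-\beta\|_1\le\epsilon$. An LOCC protocol has finitely many rounds and outcomes, with no bound on their number. Admitting limits of such protocols does not change the rates.

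A private state with $m$ key bits has the form
$$
\gamma_m=2^{-m}\sum_{k,l=1}^{2^m}|kk\rangle\langle ll|_{K_AK_B}\otimes U_k\,\sigma_{A'B'}\,U_l^\dagger ,
$$
where the $U_k$ are unitaries on the shield $A'B'$. In any extension of $\gamma_m$, measuring $K_A$ and $K_B$ gives equal, uniform outcomes that are independent of the extending system [2].

The nodes are numbered from $0$ (Alice) to $L$ (Bob), and $\rho_j$ is shared by nodes $j-1$ and $j$. The key repeater rate is
$$
K(\rho_1,\dots,\rho_L)=\inf_{\epsilon>0}\limsup_{n\to\infty}\sup_{\Lambda,\gamma_m}
\Big\{\frac mn:\ \operatorname{Tr}_{\rm stations}\Lambda\big((\rho_1\otimes\dots\otimes\rho_L)^{\otimes n}\big)\approx_\epsilon\gamma_m\Big\},
$$
where $\Lambda$ ranges over LOCC protocols among all nodes.

The distillable entanglement $E_D$ is defined in the same way for two parties and target $\Psi^{\otimes m}$. It is standard that every smaller rate is achievable with vanishing error for all large $n$, that $E_D(\sigma^{\otimes n})=nE_D(\sigma)$, and that $E_D(\Psi)=1$. In a symbol such as $\omega_{X:Y}$, the colon separates the two parties and unlisted systems are traced out.

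We use five published results.

* **Hashing** [17]. $E_D(\sigma_{X:Y})\ge\max\{-H(X|Y),-H(Y|X)\}$.
* **Merging** [10]. Given $n$ copies of a pure state on $TYR$ and $\delta>0$, LOCC between the holders of $T$ and $Y$ can transfer $T^n$ to the holder of $Y^n$. It consumes $a_n=O(n)$ EPR pairs and returns $b_n$, with $a_n-b_n\le n(H(T|Y)+\delta)$. The error on the total state, including $R^n$ and the returned pairs, tends to zero.
* **Distillability** [18]. If a state has overlap greater than $2^{-b}$ with $\Psi^{\otimes b}$, then it has $E_D>0$.
* **Dilution** [19]. For $\epsilon>0$ and large $n$, LOCC prepares $\rho^{\otimes n}$ to within $\epsilon$ from $\lceil n(E_C(\rho)+\epsilon)\rceil$ EPR pairs.
* **Continuity** [20]. If $\frac12\|\alpha-\beta\|_1\le t\le1$, then $|H(X|Y)_\alpha-H(X|Y)_\beta|\le2t\log\dim X+2$.

### Properties of Distillable Entanglement

Our protocols borrow EPR pairs. We first check that only the net yield matters, even for states not known to be distillable. The two lemmas of this note use standard arguments.

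**Lemma 1.** *Suppose that, along a sequence $n\to\infty$, LOCC converts $\sigma^{\otimes n}\otimes\Psi^{\otimes a_n}$ into $\Psi^{\otimes b_n}$ with vanishing error, where $a_n=O(n)$ and $b_n-a_n\ge rn$. Then $E_D(\sigma)\ge r$.*

**Proof.** We may assume $r>0$. The separable state $\hat\Psi=\frac12(|00\rangle\langle00|+|11\rangle\langle11|)$ satisfies $\Psi\le2\hat\Psi$. Run the protocol with $\hat\Psi$ in place of each borrowed pair. The output has overlap at least $2^{-a_n}(1-o(1))$ with $\Psi^{\otimes b_n}$, which exceeds $2^{-b_n}$ for large $n$. Hence $E_D(\sigma)>0$.

There is therefore an integer $t$ such that $tn$ copies of $\sigma$ supply the first $a_n$ pairs with vanishing error. Now run the protocol $s$ times, paying for each later run from the output of the previous one. This gives at least $srn$ pairs from $(s+t)n$ copies. The error vanishes as $n\to\infty$ at fixed $s$, so $E_D(\sigma)\ge sr/(s+t)$. Let $s\to\infty$. ∎

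We extend $E_D$ to positive operators by $E_D(\lambda\sigma)=\lambda E_D(\sigma)$ for $\lambda\geq0$.

**Lemma 2.**

*(a) If LOCC turns $\sigma$ into the state $\sigma_x$ with probability $p_x$, where $x$ is public, then $E_D(\sigma)\ge\sum_xp_xE_D(\sigma_x)$.*

*(b) For any state $\nu$, $E_D(\nu_{P_1P_2:Q_1Q_2})\ge E_D(\nu_{P_1:Q_1}\otimes\nu_{P_2:Q_2})$.*

*(c) For any state $\sigma$, $E_D(\sigma_{XT:Y})\ge E_D(\sigma_{X:TY})-H(T|Y)_\sigma$.*

*(d) For positive operators $\sigma,\xi$ on $PQ$, $E_D(\sigma+\xi)\le E_D(\sigma)+\lceil\log\dim P\rceil\operatorname{Tr}\xi$.*

**Proof.** (a) Apply the protocol to many copies, sort the outputs by $x$, and distil each group. The law of large numbers gives the rate.

(b) Distillation protocols for two disjoint pairs of subsystems can be run side by side. Each output is close to a pure state, so the joint output is close to their product. Thus $E_D$ of a state is at least the sum of $E_D$ over two such marginals. Now split $\nu^{\otimes2}$ by grouping $P_1Q_1$ of each copy with $P_2Q_2$ of the other. Both marginals equal $\nu_{P_1Q_1}\otimes\nu_{P_2Q_2}$, and $E_D(\nu^{\otimes2})=2E_D(\nu)$.

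(c) Merge $T$, treating $X$ as part of the reference. Then distil and apply Lemma 1.

(d) By scaling, consider a mixture $(1-q)\sigma_0+q\sigma_1$ of states. Prepare $n$ copies of it as follows. For each copy, toss a public coin of bias $q$, either take a copy of $\sigma_0$ or distribute $\sigma_1$ by teleportation, and discard the coin. For any $\delta>0$, except with vanishing probability, this uses at most $n(1-q+\delta)$ copies of $\sigma_0$ and $n(q+\delta)\lceil\log\dim P\rceil$ pairs. Distil the mixture, apply Lemma 1 and let $\delta\to0$. ∎

## Supplementary Note 2

### Simulating the Chain on One Link

This note reduces a repeater protocol to an ensemble of pure states. Let $\omega$ be pure on $AE_1\cdots E_LB$, where $A=K_AA'$ and $B=K_BB'$. Write $E=E_1\cdots E_L$ and $E_{<j}=E_1\cdots E_{j-1}$, and define $E_{\le j}$ and $E_{>j}$ similarly. Let $Z$ and $Z'$ be the outcomes of measuring $K_A$ and $K_B$. We quantify the key in $\omega$ by the Devetak–Winter expression [17]
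$$
\Delta(\omega)=H(Z|E)-H(Z|Z')=I(Z:Z')-I(Z:E).
$$

**Lemma 3.** *Suppose a protocol acts on link states $\theta_1,\dots,\theta_L$ and its output is $\epsilon$-close to $\gamma_m$, with $\epsilon\le1$. Let $E_j$ purify $\theta_j$. Then there is an ensemble $\{p_x,\omega^x\}$ of pure states on $AE_1\cdots E_LB$ with*
$$
\sum_xp_x\Delta(\omega^x)\ge(1-4\sqrt\epsilon)\,m-4,\tag{6}
$$
$$
\sum_xp_xE_D\big(\omega^x_{AE_{<j}:E_{>j}B}\big)\le E_D(\theta_j)\qquad(1\le j\le L).\tag{7}
$$
*For $L=2$ it also satisfies*
$$
\sum_xp_xE_D\big(\omega^x_{A:E_2B}\otimes\omega^x_{B:AE_1}\big)\le E_D^{AB:C}(\theta_1\otimes\theta_2).\tag{8}
$$
*In (8), the systems to the left of the two colons belong to the same party.*

**Proof.** Let each node dilate its operations and keep everything it would have discarded. Each broadcast outcome then has a single Kraus operator. Alice and Bob include the retained systems in $A'$ and $B'$. At the end, each station measures everything it holds in an orthonormal basis and broadcasts the result. Let $x$ be the list of all broadcasts. On the purified input, the state $\omega^x$ conditioned on $x$ is pure.

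The state $\bar\omega=\sum_xp_x|x\rangle\langle x|_X\otimes\omega^x$ extends the original output. By Uhlmann's theorem and the Fuchs–van de Graaf inequalities, $\gamma_m$ has an extension $\bar\gamma$ with $\frac12\|\bar\omega-\bar\gamma\|_1\le\sqrt\epsilon$. In $\bar\gamma$ we have $H(Z|EX)=m$ and $H(Z|Z')=0$. By continuity, in $\bar\omega$,
$$
H(Z|EX)\ge m-2\sqrt\epsilon\,m-2,\qquad H(Z|Z'X)\le H(Z|Z')\le2\sqrt\epsilon\,m+2 .
$$
Subtracting gives (6).

For (7), consider two parties who share only $\theta_j$. The left party prepares the purified links $1,\dots,j-1$ and plays nodes $0,\dots,j-1$. The right party prepares the purified links $j+1,\dots,L$ and plays the remaining nodes. This bipartite LOCC protocol yields $\omega^x_{AE_{<j}:E_{>j}B}$ with probability $p_x$, so Lemma 2(a) applies.

For (8), Alice and Charlie run the simulation for $j=1$ on each of $N$ copies of $\theta_1$. Charlie and Bob run the simulation for $j=2$ on each of $N$ copies of $\theta_2$. For any $\delta>0$, with probability tending to one, each $x$ occurs at least $N(p_x-\delta)$ times in both lists. The parties pair outputs with equal $x$ and distil each group across $AB:C$. Letting $\delta\to0$ proves (8). ∎

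## Supplementary Note 3

### Chain Bound

We first show that, if the first link is pure, the states in (7) have at least $\Delta$ distillable EPR pairs on average over the links.

**Lemma 4.** *Let $L\ge2$ and let $\omega$ be pure on $AE_1\cdots E_LB$, with $E_1$ one-dimensional. Put $f_j=E_D(\omega_{AE_{<j}:E_{>j}B})$. Then*
$$
\sum_{j=1}^Lf_j\ge L\,\Delta(\omega).
$$

**Proof.** For $1\le j\le L$ define
$$
h_j=H(A|E_{\le j}),\qquad c_j=H(A'|E_{\le j}Z).
$$
Here $h_j$ is evaluated on $\omega$, and $c_j$ after measuring $K_A$ only. The state $\omega$ is pure, and so is the state of $A'EB$ conditioned on each value of $Z$. Hence
$$
H(AE_{\le j})=H(E_{>j}B),\qquad H(A'E_{\le j}|Z)=H(E_{>j}B|Z).
$$
The measurement does not change the marginal on $EB$. By data processing,
$$
h_j-c_j=I(Z:E_{>j}B)-I(Z:E_{\le j})\ge\Delta(\omega).\tag{9}
$$

Purity also gives $h_j=-H(A|E_{>j}B)$. For $j=1,2$ the system $E_{<j}$ is trivial, so hashing yields
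$$
f_1\ge h_1,\qquad f_2\ge h_2 .
$$
For $j\ge3$, Lemma 2(c) with $T=A$ gives
$$
f_j\ge h_j+E_D\big(\omega_{E_{<j}:AE_{>j}B}\big).
$$
In the last state, the right party can measure $K_A$, announce $Z$ and discard $E_{>j}B$. By Lemma 2(a) and hashing, the last term is at least $-H(A'|E_{<j}Z)$. Thus
$$
f_j\ge h_j-c_{j-1}\qquad(3\le j\le L).
$$

Summing these bounds and using (9),
$$
\sum_{j=1}^Lf_j\ \ge\ \sum_{j=1}^L(h_j-c_j)+c_1+c_L\ \ge\ L\,\Delta(\omega)+c_1+c_L .
$$
Finally, $c_1+c_L=H(A'|Z)+H(A'|EZ)\ge0$ by the Araki–Lieb inequality, applied for each value of $Z$. ∎

**Theorem 5.** *For $L\ge2$ and all finite-dimensional states $\rho_1,\dots,\rho_L$,*
$$
K(\rho_1,\dots,\rho_L)\le\frac1L\Big(E_C(\rho_1)+\sum_{j=2}^LE_D(\rho_j)\Big).
$$

**Proof.** Fix $0<\epsilon<1/32$. Consider a protocol on $n$ copies whose output is $\epsilon$-close to $\gamma_m$. For large $n$, nodes $0$ and $1$ can prepare $\rho_1^{\otimes n}$ to within $\epsilon$ from $\ell=\lceil n(E_C(\rho_1)+\epsilon)\rceil$ EPR pairs. This gives a protocol with error at most $2\epsilon$ on the links
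$$
\theta_1=\Psi^{\otimes\ell},\qquad\theta_j=\rho_j^{\otimes n}\quad(j\ge2).
$$
As $\theta_1$ is pure, we may take $E_1$ trivial in Lemma 3. Apply Lemma 4 to each $\omega^x$ and average. By (6) and (7),
$$
L\big[(1-4\sqrt{2\epsilon})\,m-4\big]\le\ell+n\sum_{j=2}^LE_D(\rho_j).
$$
Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$. ∎

**Corollary 6.** *Equation (2) holds for every finite-dimensional state $\rho$, whichever way each link is oriented.*

**Proof.** Distillation followed by swapping achieves $E_D(\rho)$. The upper bound is Theorem 5, since $E_D$ and $E_C$ are unchanged when the two parties are exchanged. ∎

## Supplementary Note 4

### Unbiased Filters

Postselection can increase distillable entanglement. The next lemma concerns a joint filter on two states whose success reveals nothing about either state alone. It shows that the hashing rate of the filtered state is achievable with no penalty for the success probability.

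**Lemma 7.** *For $i=1,2$, let $\sigma_i$ be a state on $P_iQ_i$ whose marginal $\alpha_i$ on $P_i$ is positive definite. Let $M:P_1P_2\to R$ be a linear operator such that $F=M^\dagger M$ satisfies*
$$
\operatorname{Tr}_{P_2}\big[F(\mathbb 1\otimes\alpha_2)\big]=\mathbb 1_{P_1},\qquad
\operatorname{Tr}_{P_1}\big[F(\alpha_1\otimes\mathbb 1)\big]=\mathbb 1_{P_2}.\tag{10}
$$
*Then $\tau=M(\sigma_1\otimes\sigma_2)M^\dagger$ is a state, and across $P_1P_2:Q_1Q_2$,*
$$
E_D(\sigma_1\otimes\sigma_2)\ge-H(R|Q_1Q_2)_\tau .
$$

**Proof.** Put $\sigma=\sigma_1\otimes\sigma_2$. By (10), the operator $F\sigma$ has marginal $\sigma_i$ on $P_iQ_i$, and so does its adjoint $\sigma F$. In particular $\operatorname{Tr}\tau=1$.

Assume first that $\sigma$ is positive definite, and choose $\kappa$ with $F\sigma F\le4\kappa\sigma$. For small $t>0$ set
$$
G=\mathbb 1-\tfrac t2F,\qquad s=t-\tfrac{t^2}4\|F\|_\infty>0 .
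$$
Since $F^2\le\|F\|_\infty F$, we have $G^2+sF\le\mathbb 1$. Thus $G$ and $\sqrt s\,M$ are Kraus operators for two outcomes of a local measurement. By Lemma 2(a),
$$
E_D(\sigma)\ge s\,E_D(\tau)+E_D(G\sigma G).\tag{11}
$$

We repair the failed branch by adding $\xi=t^2(\kappa\sigma-\frac14F\sigma F)\ge0$, which has trace at most $\kappa t^2$. The result is
$$
\nu=G\sigma G+\xi=(1+\kappa t^2)\sigma-\tfrac t2(F\sigma+\sigma F).
$$
Its marginal on $P_iQ_i$ is exactly $(1-t+\kappa t^2)\sigma_i$. With $c=\lceil\log\dim P_1P_2\rceil$, parts (b) and (d) of Lemma 2 give
$$
(1-t)E_D(\sigma)\le E_D(\nu)\le E_D(G\sigma G)+c\kappa t^2 .
$$
Together with (11), this yields $s\,E_D(\tau)\le t\,E_D(\sigma)+c\kappa t^2$. Dividing by $t$ and letting $t\to0$ gives $E_D(\tau)\le E_D(\sigma)$. Hashing proves the claim in this case.

In general, depolarise each $Q_i$ locally to obtain
$$
\sigma_i^\delta=(1-\delta)\sigma_i+\delta\,\alpha_i\otimes\frac{\mathbb 1}{\dim Q_i}.
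$$
These states are positive definite and still have marginals $\alpha_i$. With $\tau^\delta=M(\sigma_1^\delta\otimes\sigma_2^\delta)M^\dagger$, we get
$$
E_D(\sigma)\ge E_D(\sigma_1^\delta\otimes\sigma_2^\delta)\ge-H(R|Q_1Q_2)_{\tau^\delta}.
$$
Let $\delta\to0$ and use the continuity of the entropy. ∎

### Joint Distillable Entanglement Bound

We now construct a filter that fuses the two simulations in (8) and leaves Charlie with a coherent copy of the key.

**Lemma 8.** *For every pure state $\omega$ on $AE_1E_2B$,*
$$
E_D\big(\omega_{A:E_2B}\otimes\omega_{B:AE_1}\big)\ge\Delta(\omega).
$$

**Proof.** Let $|\mu\rangle$ be obtained from $|\omega\rangle$ by the isometry $|z\rangle_{K_A}\mapsto|z\rangle_{K_A}|z\rangle_R$. Put $S_1=AE_1$ and $S_2=E_2B$. Take spectral decompositions $\mu_{S_i}=\sum_k\lambda_{ik}|e_{ik}\rangle\langle e_{ik}|$ with all $\lambda_{ik}>0$, and define
$$
|\psi_i\rangle=\sum_k\sqrt{\lambda_{ik}}\,|k\rangle_{P_i}|e_{ik}\rangle_{S_i},\qquad
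\sigma_i=\operatorname{Tr}_{E_i}|\psi_i\rangle\langle\psi_i| .
$$
In the notation of Lemma 7, $Q_1=A$, $Q_2=B$ and $\alpha_i=\sum_k\lambda_{ik}|k\rangle\langle k|$.

The support of $\mu_{S_1S_2}$ lies in the tensor product of the supports of its marginals. We can therefore write $|\mu\rangle=\sum_{k,l}|r_{kl}\rangle_R|e_{1k}\rangle|e_{2l}\rangle$ and define
$$
M|k\rangle|l\rangle=\frac{|r_{kl}\rangle}{\sqrt{\lambda_{1k}\lambda_{2l}}}.
$$
Then $M|\psi_1\rangle|\psi_2\rangle=|\mu\rangle$, so $\tau=\mu_{RAB}$. Moreover,
$$
\langle k|\operatorname{Tr}_{P_2}[F(\mathbb 1\otimes\alpha_2)]|k'\rangle
=\frac{\sum_l\langle r_{kl}|r_{k'l}\rangle}{\sqrt{\lambda_{1k}\lambda_{1k'}}}
=\frac{\langle e_{1k'}|\mu_{S_1}|e_{1k}\rangle}{\sqrt{\lambda_{1k}\lambda_{1k'}}}=\delta_{kk'} .
$$
The other condition in (10) follows in the same way. Lemma 7 gives
$$
E_D(\sigma_1\otimes\sigma_2)\ge-H(R|AB)_\mu=H(R|E)_\mu=H(Z|E).\tag{12}
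$$
The last equality holds because tracing out $K_A$ turns $R$ into the classical variable $Z$.

It remains to obtain $\sigma_1\otimes\sigma_2$ from the given states. By uniqueness of purifications, $\sigma_1$ equals $\mu_{A:RE_2B}$ up to an isometry on $P_1$. Since $\mu_{S_2}=\omega_{S_2}$, likewise $\sigma_2$ equals $\omega_{B:AE_1}$ up to an isometry on $P_2$.

The holder of $A$ can turn $\omega_{A:E_2B}$ into $\mu_{RA:E_2B}$ locally. Applying Lemma 2(c) with $T=R$ to the product state gives
$$
E_D\big(\omega_{A:E_2B}\otimes\omega_{B:AE_1}\big)\ge E_D(\sigma_1\otimes\sigma_2)-H(R|E_2B)_\mu .
$$
Finally, $H(R|E_2B)_\mu=H(Z|E_2B)\le H(Z|Z')$ by data processing. Combining this with (12) proves the lemma. ∎

**Theorem 9.** *For all finite-dimensional states $\rho_{AC_A}$ and $\tilde\rho_{C_BB}$,*
$$
K(\rho,\tilde\rho)\le E_D^{AB:C}(\rho\otimes\tilde\rho).
$$
*If the links are mirror images, then $E_D(\rho)\le K(\rho,\tilde\rho)\le2E_D(\rho)$.*

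**Proof.** Apply Lemma 3 with $\theta_1=\rho^{\otimes n}$, $\theta_2=\tilde\rho^{\otimes n}$ and $\epsilon<1/16$. By (6), Lemma 8 and (8),
$$
(1-4\sqrt\epsilon)\,m-4\le n\,E_D^{AB:C}(\rho\otimes\tilde\rho).
$$
Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$. For mirror images, the state across $AB:C$ is $\rho^{\otimes2}$. The lower bound is again distillation and swapping. ∎

## Supplementary Note 5

### Logarithmic Negativity Bound

The privacy test associated with $\gamma_m$ is the projector
$$
\Pi=2^{-m}\sum_{k,l}|ll\rangle\langle kk|\otimes U_lU_k^\dagger .
$$
It accepts $\gamma_m$ with certainty. Hence $\operatorname{Tr}\Pi\tau$ bounds the squared fidelity of any state $\tau$ with $\gamma_m$, and it is at least $1-\epsilon/2$ if $\tau\approx_\epsilon\gamma_m$.

For positive definite matrices, the geometric mean is $P\#Q=P^{1/2}(P^{-1/2}QP^{-1/2})^{1/2}P^{1/2}$. It is symmetric, factorises over tensor products, and obeys $P\#Q\le\frac u2P+\frac1{2u}Q$ for all $u>0$ [21]. We also use Ando's lemma [22]:
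$$
\begin{pmatrix}P_i&Y\\Y^\dagger&Q_i\end{pmatrix}\ge0\ \ (i=1,2)
\quad\Longrightarrow\quad
\begin{pmatrix}P_1\#P_2&Y\\Y^\dagger&Q_1\#Q_2\end{pmatrix}\ge0 .\tag{13}
$$

**Theorem 10.** *Let $\rho,\tilde\rho$ be finite-dimensional states and let $\Lambda$ be a trace-preserving tripartite separable operation, for instance an LOCC protocol. For every $m$-bit privacy test,*
$$
\operatorname{Tr}\Big[\Pi\,\operatorname{Tr}_C\Lambda\big((\rho\otimes\tilde\rho)^{\otimes n}\big)\Big]
\le2^{-m+\frac n2(E_N(\rho)+E_N(\tilde\rho))}.
$$
*In particular, (5) holds with an exponential strong converse.*

**Proof.** Since $E_N$ is additive, it suffices to treat $n=1$. Let $\Gamma$ transpose Charlie's systems, and put
$$
\Omega=\rho\otimes\tilde\rho,\qquad S=|\rho^\Gamma|^\Gamma,\qquad\tilde S=|\tilde\rho^\Gamma|^\Gamma .
$$
The channel $\operatorname{Tr}_C\circ\Lambda$ has Kraus operators $V^x\otimes W^x\otimes\langle c_x|$, acting on Alice, Bob and Charlie respectively. Fix $x$. Set $V_k=\langle k|_{K_A}V^x$ and $W_k=\langle k|_{K_B}W^x$, and define
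$$
T_k=U_k^\dagger(V_k\otimes W_k),\qquad Y_{kl}=\operatorname{Tr}_{A'B'}\big[T_k\Omega T_l^\dagger\big].
$$
The contribution of $x$ to the acceptance probability is $2^{-m}\sum_{k,l}\langle c_x|Y_{kl}|c_x\rangle$.

On $C_A$ define
$$
a_k=\operatorname{Tr}_{A'}V_k\rho V_k^\dagger,\qquad a_k'=\operatorname{Tr}_{A'}V_kSV_k^\dagger .
$$
Define $b_k,b_k'$ on $C_B$ in the same way from $W_k$, $\tilde\rho$ and $\tilde S$. All four operators are positive, the primed ones being transposes of positive operators. We claim that
$$
\begin{pmatrix}a_k\otimes b_k&Y_{kl}\\Y_{lk}&a_l\otimes b_l\end{pmatrix}\ge0,
\qquad
\begin{pmatrix}a_l'\otimes b_l'&Y_{kl}\\Y_{lk}&a_k'\otimes b_k'\end{pmatrix}\ge0 .\tag{14}
$$
The first inequality follows from $\Omega\ge0$. For the second, start from
$$
\begin{pmatrix}|\Omega^\Gamma|&\Omega^\Gamma\\\Omega^\Gamma&|\Omega^\Gamma|\end{pmatrix}\ge0,
\qquad|\Omega^\Gamma|=|\rho^\Gamma|\otimes|\tilde\rho^\Gamma| .
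$$
Conjugate by $\operatorname{diag}(T_l,T_k)$, trace out $A'B'$, and transpose the whole block matrix.

Adding $\eta\mathbb 1$ to every $a_k,a_k',b_k,b_k'$ preserves (14). We may thus assume that they are positive definite, and let $\eta\to0$ in (15) below. Put $g_{kl}=(a_k\otimes b_k)\#(a_l'\otimes b_l')$. Applying (13) to (14) gives $Y_{kl}+Y_{lk}\le g_{kl}+g_{lk}$. As in Ref. [14], factorisation and symmetry let us exchange Bob's factors:
$$
g_{kl}=(a_k\#a_l')\otimes(b_l'\#b_k)=(a_k\otimes b_l')\#(a_l'\otimes b_k).
$$
Therefore, for every $u>0$,
$$
\sum_{k,l}Y_{kl}\le\frac u2\sum_{k,l}a_k\otimes b_l'+\frac1{2u}\sum_{k,l}a_l'\otimes b_k .\tag{15}
$$

Evaluate (15) on $|c_x\rangle$ and sum over $x$. The two sums on the right become the traces of $\Lambda(\rho\otimes\tilde S)$ and $\Lambda(S\otimes\tilde\rho)$. As $\Lambda$ preserves the trace, the acceptance probability is at most
$$
2^{-m}\Big(\frac u2\|\tilde\rho^\Gamma\|_1+\frac1{2u}\|\rho^\Gamma\|_1\Big).
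$$
Choosing $u^2=\|\rho^\Gamma\|_1/\|\tilde\rho^\Gamma\|_1$ completes the proof. ∎

### Example: The Private Bit with a Swap Shield

Let $\mathbb S$ be the swap on $\mathbb C^d\otimes\mathbb C^d$, and consider the private bit [2]
$$
\gamma=\frac1{2d^2}\Big[\big(|00\rangle\langle00|+|11\rangle\langle11|\big)\otimes\mathbb 1+\big(|00\rangle\langle11|+|11\rangle\langle00|\big)\otimes\mathbb S\Big].
$$
After partial transposition, the two terms have orthogonal supports. Since $\|\mathbb S^\Gamma\|_1=d$, we get $\|\gamma^\Gamma\|_1=1+1/d$. Theorem 10 gives, for every $d\ge2$,
$$
K(\gamma,\gamma)\le\log\Big(1+\frac1d\Big)<1\le K_D(\gamma).
$$
For this family, Ref. [3] obtained $O((\log d)/d)$ for single-copy protocols, and Ref. [4] obtained $2\log(1+1/d)$ for one-way communication from Charlie. The bound above holds for all LOCC protocols on any number of copies.
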